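# Auditing, Not Learning: Near-Optimal Steering by a Fixed Rule When Three Agents Move in Every Play

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal repeatedly mediates an extensive-form game among no-regret agents whose utilities it does not know. It can send private signals, and it can make nonnegative payments after seeing the terminal history. Existing methods have the principal learn the agents' incentives and then adapt its rule. We ask what this learning is worth.

If at least three distinct agents move in every play, it is worth almost nothing once occasional large payments are allowed. One rule, fixed before the first round, earns the optimal value of a principal who knows the utilities, for all utilities at once. The long-run loss is at most $\mathrm{poly}(N)/B$, where $B$ caps the payments in a round and $N$ bounds the size of the tree and its inverse chance probabilities. The agents need only have no external regret in each role that the rule assigns them. The order $1/B$ cannot be improved in any game.

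The number three is sharp. In every normal-form game with one or two agents, there is a principal objective for which every fixed rule loses a constant against some utilities and no-regret agents, however large its payments.

Our rule makes the agents do the learning and then has them audit one another through their ordinary moves. Its signals are exponentially long, so the result concerns information and not efficient computation.

## 1 Introduction

A platform brokers deals among a seller, a courier and a buyer. Each makes a few moves, and each adapts from deal to deal with a learning algorithm of its own. The platform can send private signals and pay bonuses once a deal is complete. With the three utility functions in hand, it could work out the best recommendations and the least payments that support them. Without them, the natural plan is to experiment, estimate the agents' incentives, and switch to a rule that fits the estimates. How much does the platform lose if it skips all this and uses one rule forever?

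The closest papers all follow the natural plan. Zhang et al. (2026) learn a normal-form game through payments and then earn the informed optimum. Yorulmaz & Başar (2026) learn an extensive-form game from trajectories and steer to its best extensive-form correlated equilibrium. Anonymous (2027), our starting point, learns only the incentives needed to certify a class of candidate rules. That paper also considers a principal who does not learn: it can pay a large compliance bonus in every round, which is safe but expensive. It concludes that the return to learning is value. We ask whether this remains true when the bonus is replaced by the best fixed rule.

A fixed rule has no memory, but the agents do. Suppose the platform wants the seller to ship quickly and does not know what this costs her. In a few rounds it offers her a random price for doing so. In a few others it pays the courier for predicting, by his choice of route, how she responds to a given price. In yet others, which look the same to the courier, it uses his route to decide whether she receives a large bonus. The platform records nothing. Still, as the courier learns, the seller's expected bonus can come to match her cost.

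Three obstacles separate this example from a theorem.

- The right recommendations also depend on the utilities, and they must be sent before any answer is seen. We send a recommendation for every possible estimate and let the payments decide which is followed.
- The payment owed is a complicated function of all the incentives, while each agent reveals one bit per round. We compute this function along a chain of zero-sum transfers, in which errors add and do not multiply.
- Bad equilibria must be removed, which we do by compensating an obedient agent when another disobeys. Auditing that event takes two agents to play and a third to judge.

**Contributions.** We address four questions.

**(1) Can the agents' learning replace the principal's?** Yes, if at least three agents move in every play. Under a fixed rule, no-regret agents come to report any prescribed function of their rounded incentives (Theorem 4.1).

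**(2) Does this earn the informed value?** In those games, one rule with payment cap $B$ earns it for all utilities, up to $\mathrm{poly}(N)/B$ plus $\mathrm{poly}(N,B)$ times the agents' average regret per role (Theorem 5.1). The rule uses only terminal histories. It needs no restarts and no knowledge of the horizon or the regret rate.

**(3) What does learning still buy?** It saves the principal from making large payments. In every game, fixed rules with cap $B$ lose $\Omega(1/B)$ in the worst case (Theorem 6.1), so the order in (2) is exact.

**(4) Are three agents needed?** Yes. In normal form with one or two agents, the worst-case loss is bounded away from zero at every cap (Theorem 6.2). With two, a fixed rule can always make a near-optimal outcome an equilibrium, but it cannot always exclude the bad ones (Proposition 6.3).

## 2 Model and Benchmark

Let $\Gamma$ be a finite perfect-recall extensive-form game with agents $1,\dots,n$ and leaves $Z$. Every agent has an information set, and every information set has at least two actions. Write $\chi(z)>0$ for the product of the chance probabilities on the path to $z$. The *size* $N$ is the least integer that bounds both the number of nodes and every $1/\chi(z)$. The principal knows $\Gamma$ and its payoff $u_0:Z\to[0,1]$. It does not know the utilities $u=(u_1,\dots,u_n)$, where $u_i:Z\to[0,1]$.

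A pure strategy $x_i$ *allows* $z$ if it chooses all of $i$'s actions on the path to $z$. We write $x_i[z]\in\{0,1\}$ for this indicator. Two strategies are *equivalent* if they allow the same leaves. A pure profile $x$ reaches $z$ with probability $\chi(z)\prod_i x_i[z]$, and $u_i(x)$ denotes expected utility.

The *movers* of $z$ are the agents who act on its path. The game is **three-party** if no leaf has exactly one or exactly two movers. Every normal-form game with $n\ge3$ is three-party.

**Definition 2.1 (Rules).** A *rule* draws $\omega$ from a finite lottery, independently of chance. At information set $I$, the agent to move privately sees a signal $s_I(\omega)$, which includes a label called its *role*. At leaf $z$, agent $i$ is paid $q_i(\omega,z)\ge0$. The rule has *cap* $B$ if $\sum_iq_i\le B$ always.

A *policy* $f_i$ chooses each action as a function of the information set and the signals that $i$ has received so far. For each $\omega$ it induces a pure strategy. The payoffs of a policy profile $f$ are
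$$U_i(f)=\mathbb E[u_i(z)+q_i(\omega,z)],\qquad W(f)=\mathbb E\Big[u_0(z)-\sum_iq_i(\omega,z)\Big].$$

The principal uses the same rule in each of $T$ rounds, with fresh randomness. Before round $t$ the agents choose policies $f^t$. These choices may depend on the past and may be correlated. The principal's average value is $\bar V_T=\frac1T\mathbb E\sum_tW(f^t)$.

**Definition 2.2 (Contextual regret).** A *context* $c$ of agent $i$ is an information set at which $i$ moves for the first time, together with a role shown there. For a policy $g$, let $\Delta_{c,g}(f)$ be the change in $U_i$ if $i$ uses $g$ whenever $c$ occurs and $f_i$ otherwise. Set
$$\mathrm{Reg}(T)=\max\Big\{0,\ \max_{c,g}\ \mathbb E\sum_{t\le T}\Delta_{c,g}(f^t)\Big\}.$$
A distribution $\pi$ over policy profiles is a *$\delta$-equilibrium* if $\mathbb E_\pi\Delta_{c,g}\le\delta$ for all $c,g$.

Running one external-regret algorithm per context gives $\mathrm{Reg}(T)=o(T)$. The law of $f^t$ at a uniformly random round is a $\mathrm{Reg}(T)/T$-equilibrium. Every Nash or correlated equilibrium of the one-round game is a $0$-equilibrium.

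**Definition 2.3 (Informed value).** Let $\mu$ be a distribution over pure profiles $r$. Its *direct signals* show agent $i$ the action $r_i(I)$ at $I$ if $r_i$ chooses all of $i$'s actions leading to $I$, and show nothing otherwise (von Stengel & Forges, 2008). A *deviation plan* $\phi$ is a policy for these signals. Define
$$G_i(\mu;u)=\max_\phi\mathbb E_{\mu}\big[u_i(\phi(r_i),r_{-i})-u_i(r)\big],\qquad V^\star(u)=\max_\mu\Big\{\mathbb E_\mu u_0(r)-\sum_iG_i(\mu;u)\Big\}.$$

An informed principal can make obedience optimal at expected cost $\sum_iG_i$ (Lemma 5.2), and it cannot do better.

**Proposition 2.4.** *For every rule and every $u$, each Nash equilibrium of the one-round game gives the principal at most $V^\star(u)$.*

*Proof.* Let $\mu$ be the law of the pure profile $r$ that the equilibrium induces. Agent $i$ can compute $r_i(I)$ on reaching $I$, so it can carry out any deviation plan. Its payments after deviating are nonnegative. Its equilibrium payment is therefore at least $G_i(\mu;u)$ in expectation. ∎

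Agents who play a Nash equilibrium of each round's rule have no regret. So even a principal who knows $u$ and announces a new rule every round cannot guarantee more than $V^\star(u)$. This value bounds that of every robust candidate of Anonymous (2027). In normal form it is the benchmark of Zhang et al. (2026).

**Definition 2.5 (Price of not learning).**
$$\mathrm{Gap}(B)=\sup_{u_0}\ \inf_{\text{rules with cap }B}\ \sup_u\ \sup_{0\text{-equilibria }\pi}\ \big(V^\star(u)-\mathbb E_\pi W\big).$$

## 3 What One Play Reveals

Sections 3–5 concern a three-party game. Appendix A.1 reduces to the case in which each agent has a single first information set and the *meeting graph* is connected. This graph joins two agents when they are movers of a common leaf.

We write $a\lesssim b$ for $a\le N^{O(1)}b$, with an absolute exponent. Let $K$ be a sufficiently large absolute power of $N$. The hidden exponents never depend on $K$, so $a\lesssim b/K$ implies $a\le b/4$. Fix $\varepsilon\le1/K$ with $1/\varepsilon$ an integer, and define the *stake* $S=K/\varepsilon$.

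Our rule first draws a uniform *shift* $\xi\in\{0,\dots,1/\varepsilon-1\}$ and then draws an *episode*. All probabilities and payoffs in the construction are conditional on the shift. An episode places each agent in one of seven *layers*, ordered as follows: scripts, probes, the chain, three relay stages, and play. The agent's role is the pair (shift, layer).

In each episode, every agent will have a *truthful* pure strategy, which may depend on $u$. Equivalent strategies also count as truthful. For a layer $\lambda$, define two quantities:

- $\mathrm{err}_\lambda(f)$ is the probability that some agent is in layer $\lambda$ and its induced strategy is not truthful.
- $R_\lambda(f)$ is the sum over agents of their unilateral gains from switching to truthful play in layer $\lambda$.

Call the layer **enforced** if
$$R_\lambda(f)\ge\tfrac14\varepsilon^4\,\mathrm{err}_\lambda(f)\quad\text{for every $f$ that is truthful in all earlier layers.}\tag{1}$$

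**Questions.** A *question* $\alpha$ to agent $i$ is a signal, repeated at all of $i$'s information sets. It consists of an identifier and two pure strategies $x^+,x^-$ that differ at exactly one information set. A policy responds with a pure strategy $x_\alpha$, which is *legal* if it is equivalent to $x^+$ or $x^-$. A leaf is *forbidden* if neither $x^+$ nor $x^-$ allows it.

The question is *visible* at $z$ if exactly one of $x^+,x^-$ allows $z$. The *answer* read at such a leaf is $y_\alpha=+1$ if $x_\alpha[z]=x^+[z]$, and $-1$ otherwise. A legal response gives the same answer wherever it is read.

**Lemma 3.1 (Questions).** *(i) A response is legal if and only if it allows no forbidden leaf. (ii) If $i$ is a mover of both $z$ and $z'$, some question to $i$ is visible at both, with $x^+$ allowing $z$.*

A *comparison* $\kappa$ consists of an agent $i$, a pair $x^\pm$ as above, pure strategies $x_{-i}$, and a leaf $z_\kappa$ that $(x^+,x_{-i})$ allows and $x^-$ does not. Its value is
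$$\theta_\kappa(u)=u_i(x^+,x_{-i})-u_i(x^-,x_{-i}).$$

**Lemma 3.2 (Few comparisons determine all incentives).** *There is a list of $m\le N^2$ comparisons with the following property. If $|\theta_\kappa(u)-\theta_\kappa(\hat u)|\le3\varepsilon$ throughout the list, then every difference $u_i(x_i',x_{-i})-u_i(x)$ changes by at most $3N^2\varepsilon$ when $u$ is replaced by $\hat u$.*

**Scripts.** A *script* is a signal that names a pure strategy, which is also its truthful response. A scripted agent is paid $2$ if its script allows the realized leaf, and it receives no other payment. For each agent and leaf $z$, fix a script *toward $z$* that allows $z$. The scripts in use are these and the strategies $x_j$ in the listed comparisons.

With probability $\varepsilon$ the episode is a *drill*. The rule picks uniformly a pair consisting of a script in use and a leaf $z$ that it allows. It sends that script and scripts everyone else toward $z$.

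**Lemma 3.3.** *The script layer is enforced.*

**Wagers.** A *wager* has a leaf $z$, a coefficient $a\neq0$, and up to three questions to distinct agents, one of whom is the payee. It is an episode of probability $|a|/(S\chi(z))$. The rule sends the questions and scripts everyone else toward $z$. If $a>0$, the payee receives $S$ when $z$ is reached. If $a<0$, it receives $S$ when $z$ is not reached.

When scripts are followed, the wager adds $a\prod_\alpha x_\alpha[z]$, plus a constant, to the payee's expected payment. We use wagers in two ways.

- A **term** of weight $w$ credits the payee with $w\psi$, where $\psi\in[-1,1]$ is a function of up to three answers read at one leaf. To implement it, expand $w\psi$ as a multilinear polynomial in the indicators $x_\alpha[z]$. The absolute coefficients sum to at most $27w$. Run a wager for each monomial that contains the payee's indicator. The omitted monomials do not affect the payee's gains.
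- A **penalty** of weight $w$ on $\alpha$ runs a wager on $\alpha$ alone, with coefficient $-w$, at each forbidden leaf. An illegal response then earns at least $w$ less from these wagers than a legal one.

A term or penalty of weight $w$ has total probability $\lesssim w/S$ and costs the principal $\lesssim w$. The large stake lets these incentives dominate the unknown utilities, which matter only in proportion to probability.

## 4 One String: From Incentives to Answers

**Probes.** The *thresholds* are the $4/\varepsilon$ points of $[-2,2)\cap(\xi\varepsilon^2+\varepsilon\mathbb Z)$. A *probe* $\alpha=(\kappa,\tau)$ pairs a listed comparison with a threshold. It is a question with the strategies $x^\pm$ of $\kappa$. There are $d=4m/\varepsilon$ probes.

Each probe has a penalty of weight $5\varepsilon^2$ and a *trial*, which is an episode of probability $\varepsilon^2$. The trial sends $\alpha$ to $i$, scripts the others with $x_{-i}$, and pays $i$
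$$\big(2-\tau\,\mathbf 1\{z=z_\kappa\}\big)/\chi(z_\kappa).$$

Let $\varepsilon^2\theta'_\kappa$ be the advantage of $x^+$ over $x^-$ in utility $u_i$, summed over the trial and the penalty wagers with their probabilities, when scripts are followed. It depends on neither $\tau$ nor $\xi$. Also $|\theta'_\kappa-\theta_\kappa(u)|\lesssim1/S$, so this difference is at most $\varepsilon$.

The shift is *good* if every threshold is at distance at least $\varepsilon^2/2$ from every $\theta'_\kappa$. Each comparison spoils at most one shift, so the shift is bad with probability at most $m\varepsilon$. For a good shift, define the *true string* $v^\star\in\{\pm1\}^d$ by
$$v^\star_{(\kappa,\tau)}=\operatorname{sign}(\theta'_\kappa-\tau).$$
The truthful response to probe $\alpha$ is the legal response with answer $v^\star_\alpha$.

**Requests.** The principal never learns $v^\star$, but it will need functions of it. A *request* $\zeta$ specifies a leaf $z$, a mover $k$ of $z$, and a distribution $\nu_\zeta$ over functions $F:\{\pm1\}^d\to\{\pm1\}$. Fix at most $N^3$ requests. The aim is for $k$, when shown $F$, to answer $F(v^\star)$ at $z$.

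**The chain.** Choose agents $j_0,\dots,j_L$ and leaves $z_1,\dots,z_L$ such that $j_{\ell-1}$ and $j_\ell$ are distinct movers of $z_\ell$. We require two things.

1. For each probe $(\kappa,\tau)$ in turn, one step *reads* it. That step has leaf $z_\kappa$, and neither of its agents is the probed agent. All other steps are *plain*.
2. After all reading steps, each request has a plain step at its leaf, between two movers other than its agent $k$.

These steps exist because the game is three-party. They can be joined by plain steps because the meeting graph is connected. Thus we may take $L\le N(d+N^3)\lesssim1/\varepsilon$.

Let $H_\ell$ be the set of all $\pm1$-valued functions of the bits read in steps $1,\dots,\ell$, so that $H_0=\{\pm1\}$. For each $h\in H_\ell$, agent $j_\ell$ has a question $(\ell,h)$, visible at $z_\ell$ and $z_{\ell+1}$ wherever these exist. Its truthful answer is $h(v^\star)$, and its *weight* is $w_{\ell,h}=\varepsilon^4/|H_\ell|$.

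For each $(\ell,h)$ we add the following terms, each of weight $(L+1-\ell)\,w_{\ell,h}$.

- For $\ell=0$, credit $j_0$ with $h\,y_{0,h}$, read at $z_1$.
- For a plain step, credit $j_\ell$ with $\psi=y_{\ell,h}\,y_{\ell-1,h}$ and credit $j_{\ell-1}$ with $-\psi$.
- For a step that reads $\alpha$, and for each $b\in\{\pm1\}$, credit $j_\ell$ with $\psi=\mathbf 1\{y_\alpha=b\}\,y_{\ell,h}\,y_{\ell-1,h|b}$ and credit $j_{\ell-1}$ with $-\psi$. Here $h|b$ fixes the newly read bit to $b$.

The terms of step $\ell\ge1$ are read at $z_\ell$.

**Relays.** The chain is reliable on uniformly random functions, and its incentives are weak. Three relay stages repair both defects. Fix a request $\zeta$, and let $\ell$ be its plain step. For each $F$ in the support of $\nu_\zeta$, create the following questions. Each is visible at the request's leaf $z$, has $x^+$ allowing $z$, and has truthful answer $F(v^\star)$.

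| Question | Agent | Weight $w_\alpha$ | Term credited to that agent |
|---|---|---|---|
| $(\zeta,1,F)$ | $k$ | $\varepsilon^3\nu_\zeta(F)$ | $y_{\zeta,1,F}\;y_{\ell-1,h}\;y_{\ell,hF}$ |
| $(\zeta,2,F)$ | $j_\ell$ | $\varepsilon^2\nu_\zeta(F)$ | $y_{\zeta,2,F}\;y_{\zeta,1,F}$ |
| $(\zeta,3,F)$ | $k$ | $\varepsilon\,\nu_\zeta(F)$ | $y_{\zeta,3,F}\;y_{\zeta,2,F}$ |

In the first row, $hF$ is the pointwise product, and there is one term of weight $w_\alpha/|H_L|$ for each $h\in H_L$. In the other rows there is one term of weight $w_\alpha$.

For a chain or relay question $\alpha$, let $\Lambda_\alpha$ be the total weight of the terms of its own layer that involve it. Give it a penalty of weight $6\Lambda_\alpha$.

**Theorem 4.1 (Agents report any function of their incentives).** *Suppose the only other use of these questions is that each $(\zeta,3,F)$ is sent, unpaid, in episodes of total probability $\lesssim\nu_\zeta(F)/S$. Then for every $u$ and every good shift, the probe layer, the chain and the three relay stages are enforced. For every shift and policy profile, the episodes of this section have total probability $\lesssim\varepsilon$ and total cost $\lesssim\varepsilon$.*

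*Proof idea.* Consider two neighboring chain answers $y,y'$ with common true value $a$. One agent is credited $yy'$ and the other $-yy'$. Their gains from turning truthful sum to
$$(a-y)y'-y(a-y')=a(y'-y).$$
The product $yy'$ cancels, so coordinating their mistakes does not help them. Fixing one bit of a uniformly random function leaves a uniformly random function, so the remaining linear terms telescope. Appendix B gives the proof.

## 5 One Rule: Recommend, Audit, and Earn the Informed Value

**Theorem 5.1 (A fixed rule suffices).** *There is an absolute constant $C$ with the following property. For every three-party game of size $N$, every $u_0$ and every $B\ge1$, there is a rule with cap $B$ such that, for every $u$, every $T$ and every behavior of the agents,*
$$\bar V_T\ \ge\ V^\star(u)-\frac{N^C}{B}-(NB)^C\,\frac{\mathrm{Reg}(T)}{T}.$$
*The bound remains valid if regret in each context is measured only against a certain list of at most $2^{N^CB}$ policies, which does not depend on $u$.*

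In particular, $\mathrm{Gap}(B)\le N^C/B$. For a finite-time statement, take $B=N^C/\eta$. If the agents run Hedge (Freund & Schapire, 1997) on these lists with full feedback, the principal is within $2\eta$ of $V^\star(u)$ after $\mathrm{poly}(N/\eta)$ rounds.

It remains to define the play layer. First we express the cheapest payments for obedience as prices on leaves.

**Lemma 5.2 (Prices).** *For all $u,\mu,i$ there are prices $p_i(r_i,z)\in[0,N]$, zero unless $i$ is a mover of $z$ and $r_i$ allows $z$, with the following property. Put $P_i(r_i,x_i)=\sum_zp_i(r_i,z)\,x_i[z]$. Then $\mathbb E_\mu P_i(r_i,r_i)=G_i(\mu;u)$, and every deviation plan $\phi$ satisfies*
$$\mathbb E_\mu\big[u_i(\phi(r_i),r_{-i})-u_i(r)\big]\le\mathbb E_\mu\big[P_i(r_i,r_i)-P_i(r_i,\phi(r_i))\big].$$

Prices deter a lone deviator. The next lemma shows that every interaction among deviators can be detected by looking at two agents and one leaf.

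**Lemma 5.3 (Interactions have pairwise witnesses).** *For pure profiles $r,x$, let*
$$X(r,x)=\sum_{i\ne j}\sum_z r_i[z]\,(1-x_i[z])\,(1-r_j[z])\,x_j[z].$$
*If $X(r,x)=0$, then $u_i(r_i,x_{-i})-u_i(x)=u_i(r)-u_i(x_i,r_{-i})$ for every $i$.*

**Recommendations.** For each $v\in\{\pm1\}^d$, choose a utility profile $u^v$ such that
$$v_{(\kappa,\tau)}\big(\theta_\kappa(u^v)-\tau\big)\ge-\varepsilon\quad\text{for every probe }(\kappa,\tau).\tag{2}$$
If none exists, choose any profile. Let $\mu^v$ attain $V^\star(u^v)$, and let $p_i^v$ be its prices.

A *table* consists of independent draws $r^v\sim\mu^v$, one for each $v$. An agent in the play layer sees, at each information set, the direct signals of all the $r^v$. Its truthful strategy is $r_i^{v^\star}$.

**Audits.** Put $\rho=4N^2\varepsilon$. There is an audit $\zeta=(z,i)$ for each leaf $z$ and mover $i$. There is also an audit $\zeta=(z,i,j)$ for each leaf and ordered pair of distinct movers. Their *amounts*, which lie in $[0,2N]$, are
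$$b_{z,i}(v,r)=p_i^v(r_i,z)+\rho\,r_i[z],\qquad b_{z,i,j}(v,r)=2n\,r_i[z]\,(1-r_j[z]).$$
Each audit has an *auditor* $k$, a mover of $z$ whom it does not name. The audit is an episode of probability $2N/(S\chi(z))$ that runs as follows.

1. Draw a table. Then draw $F$, setting $F(v)=+1$ with probability $b_\zeta(v,r^v)/(2N)$, independently over $v$.
2. Give the named agents their play signals, ask $k$ the question $(\zeta,3,F)$, and script everyone else toward $z$.
3. Pay $i$ the stake $S$ if $z$ is reached.

The requests of Section 4 are these audits, with $\nu_\zeta$ the law of $F$. They satisfy the hypothesis of Theorem 4.1.

All episodes so far have total probability $p_0\lesssim\varepsilon$, so $p_0<1$. With the remaining probability, the rule draws a table, gives everyone play signals, and pays nothing.

**Lemma 5.4.** *For every $u$ and every good shift, the play layer is enforced. If all layers are truthful, then $W\ge V^\star(u)-N^{O(1)}\varepsilon$.*

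*Proof idea for Theorem 5.1.* Inequality (1), applied to the seven layers in order, shows that agents with small regret are nearly always truthful. Truthful auditors award the prices for $\mu^{v^\star}$, so the principal earns nearly the informed value. Appendix C gives the proof.

## 6 What Learning Still Buys

The rule above makes its payments in rare, large installments. This cannot be avoided.

**Theorem 6.1 (The cap matters).** *In every game, $\mathrm{Gap}(B)\ge\dfrac1{N(6B+4)}$. Hence, in every three-party game, $\mathrm{Gap}(B)=\Theta(1/B)$ as $B\to\infty$.*

With fewer than three agents, even unlimited payments do not replace learning.

**Theorem 6.2 (Three agents are needed).** *In every normal-form game with one or two agents and set of action profiles $A$,*
$$\mathrm{Gap}(B)\ge\frac1{4|A|+4}\quad\text{for every }B.$$
*Consequently, in normal form, $\mathrm{Gap}(B)\to0$ as $B\to\infty$ if and only if $n\ge3$.*

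*Proof idea.* Each action profile is, for some utilities, optimal at no cost. A good fixed rule must therefore pay almost nothing when both agents hold ordinary signals. Any substantial payment to an agent with an ordinary signal occurs when the other holds a rare one. Such payments cannot depend on how the other agent ordinarily behaves, so they cannot cheaply remove a bad coordination equilibrium. Appendix D gives the proof.

For one agent, the proof applies even to the principal's favorite equilibrium. For two, the loss comes entirely from equilibrium selection.

**Proposition 6.3.** *In a two-agent normal-form game, for every $u_0$ and $\varepsilon\in(0,1/4]$, there is a rule such that, for every $u$, some Nash equilibrium gives the principal at least $V^\star(u)-26\varepsilon$.*

A learning principal approaches $V^\star(u)$ in normal form with bounded payments, against agents with a known $O(\sqrt T)$ anytime regret bound per signal (Zhang et al., 2026, Theorem 5.3). So, in normal form with uncapped payments, the return to learning depends on the number of agents. With one agent it buys value, with two it buys equilibrium selection, and with three or more it buys nothing in the long run.

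## 7 Related Work and Scope

**Steering and learning through payments.** Zhang et al. (2024) steer no-regret agents when utilities are known. Zhang et al. (2026), Yorulmaz & Başar (2026) and Anonymous (2027) treat unknown utilities with a principal that adapts. For three-party games, Theorem 5.1 removes the adaptation, and its benchmark is at least the value of every extensive-form correlated equilibrium, with or without payments. Our scripts are the compliance bonuses used in this literature. The observation that only incentives need estimating also comes from it. Compensating obedient agents for others' deviations is due to Monderer & Tennenholtz (2004) and, for learners, to Zhang et al. (2024).

**Implementation and audits.** Using agents' reports about one another is the basis of implementation theory (Maskin, 1999), and Ma (1988) applies it to contracts. Abreu & Matsushima (1992) start from a low-probability elicitation of each agent's own preferences and propagate it through further reports, as our layers do. Banerjee et al. (2025) study implementation in correlated equilibrium, with no-regret play as motivation. These designers collect messages and choose outcomes or contracts in response. Ours has no message channel and controls no action. Rare audits with large rewards appear in Border & Sobel (1987).

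**Proof techniques.** Paying for answers to a computation is the idea of rational proofs (Azar & Micali, 2012). Our chain holds the long code of $v^\star$ (Bellare et al., 1998), and the first relay stage is the self-correction of Blum et al. (1993). The cancellation in the chain is the one behind zero-sum polymatrix games (Cai et al., 2016). Lemma 3.2 uses a barycentric spanner (Awerbuch & Kleinberg, 2008). The potential argument in Theorem 6.2 is in the spirit of Kajii & Morris (1997) and Ui (2001).

**Scope.** The signals have length exponential in $\mathrm{poly}(N)\,B$, and the agents must have no regret against policies that read them. We claim no efficient algorithm for either side. The bound on the number of rounds is a polynomial of high degree, so adaptive principals converge much faster. The agents in Theorem 6.2 coordinate their choices, and that theorem makes no claim about particular independent learning algorithms. We do not classify the extensive-form games in which some leaves have one or two movers.

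## Appendix Roadmap

Appendices A, B and C prove the results of Sections 3, 4 and 5, and together establish Theorem 5.1. Appendix D proves the results of Section 6 and can be read separately.

## A Proofs for Questions, Comparisons and Scripts

### A.1 Two reductions

The following reductions cost at most a factor $N$ in the cap and in the error terms.

*One first information set per agent.* Replace each agent by one copy for each of its first information sets. A copy owns that information set and those following it, and it inherits the agent's utility. By perfect recall, two copies of one agent never move on the same path. The game therefore stays three-party, and deviation gains add over copies, so $V^\star$ is unchanged.

Given a rule for the copies, cancel every payment to a copy at a leaf where it does not move. Give the remaining payments to the original agents. A switch in a context affects only plays that reach its information set, so no gain $\Delta_{c,g}$ changes. The value $W$ can only increase.

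*Connected meeting graph.* Consider an agent node with no agent node above it. All agents moving in its subtree lie in one component of the meeting graph. For a component $D$, form $\Gamma_D$ by collapsing the other components' subtrees to leaves and setting all payoffs to zero at leaves without movers. This game is three-party and has size at most $N$.

Run independent rules for the games $\Gamma_D$. Each agent's gains are those in its own $\Gamma_D$. Let $w_0$ be the contribution to $\mathbb Eu_0$ of the leaves of $\Gamma$ without movers. Then $W=w_0+\sum_DW_D$. The objective defining $V^\star$ splits in the same way into functions of the component marginals of $\mu$, so $V^\star\le w_0+\sum_DV_D^\star$. There are at most $N$ components.

### A.2 Proof of Lemma 3.1

(i) A legal response allows no forbidden leaf, by definition. Conversely, suppose $x$ allows none. Let $J$ be an information set that $x$ does not itself exclude. Some leaf allowed by $x$ passes through $J$, so $x(J)\in\{x^+(J),x^-(J)\}$. Since $x^+$ and $x^-$ differ at only one information set, $x$ agrees with one of them at all such $J$. It therefore allows the same leaves as that strategy.

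(ii) Suppose $z$ and $z'$ use different actions at a common information set $J$ of agent $i$. By perfect recall, $i$'s histories on the two paths agree before $J$ and visit disjoint information sets after $J$. Let both strategies follow both paths everywhere except at $J$. At $J$, let $x^+$ follow $z$ and let $x^-$ follow $z'$.

Otherwise some $x^+$ allows both leaves. Change its action at $i$'s unique first information set to obtain $x^-$, which allows neither. ∎

### A.3 Proof of Lemma 3.2

Fix $i$. Consider all differences between the leaf distributions of two pure profiles that differ at one information set of $i$. Among these vectors in $\mathbb R^Z$, choose a basis of their span with maximum volume. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-1,1]$.

A basis vector is nonzero and its coordinates sum to zero. It therefore has a positive coordinate $z_\kappa$ and defines a comparison. There are at most $N$ basis vectors for each agent. Any change in $i$'s pure strategy is a succession of at most $N$ changes at single information sets. The total error is thus at most $N\cdot N\cdot3\varepsilon$. ∎

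### A.4 Proof of Lemma 3.3

Fix the lottery and the outcomes at all chance nodes. If an agent's script allows the realized leaf, switching to the script changes nothing. Otherwise the switch gains $2$ in payment and loses at most $1$ in utility. So $R_\lambda(f)$ is at least the probability that some script in force disallows the realized leaf.

If $\mathrm{err}_\lambda(f)>0$, the response to some script is not equivalent to it. Follow the script past a first point of disagreement. This gives a leaf $z$ that the script allows and the response does not. The drill for this script and $z$ has probability at least $\varepsilon/N^{O(1)}$.

With probability $\chi(z)\ge1/N$, the chance outcomes agree with the path to $z$. Some agent must then leave that path, against its script. Hence $R_\lambda(f)\ge\varepsilon/N^{O(1)}\ge\varepsilon^2$, which implies (1). ∎

## B Proof of Theorem 4.1

**Weights and probabilities.** Consider a chain question $(\ell,h)$. The terms of step $\ell$ that involve it have total weight at most $4(L+1)w_{\ell,h}$. The same holds for step $\ell+1$: if that step reads a bit, then for each $b$ exactly $|H_{\ell+1}|/|H_\ell|$ functions restrict to $h$. For relay questions, $\Lambda_\alpha=w_\alpha$. In all cases,
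$$w_\alpha\le\Lambda_\alpha\lesssim w_\alpha/\varepsilon.$$

The terms of the next layer that involve a chain, stage-1 or stage-2 question $\alpha$ also have total weight $\lesssim w_\alpha/\varepsilon$. For the chain, this uses the fact that $h\mapsto hF$ permutes $H_L$. Together with the hypothesis on stage 3, we find that every chain or relay question is sent with total probability
$$\Pr(\alpha)\lesssim\frac{w_\alpha}{\varepsilon S}=\frac{w_\alpha}K,\qquad\text{so}\qquad\Pr(\alpha)\le w_\alpha.\tag{3}$$

The chain's terms and penalties have total weight $\lesssim L^2\varepsilon^4\lesssim\varepsilon^2$. Those of the relays have total weight $\lesssim\varepsilon$. The trials and probe penalties have probability and cost $\lesssim d\varepsilon^2\lesssim\varepsilon$. This proves the last claim of the theorem.

From now on the shift is good, and all layers before the one under study are truthful.

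**Probes.** Gains add over probes, since an agent receives at most one question in an episode. Consider an untruthful probe $(\kappa,\tau)$, and first count only its trial and penalty wagers.

If the response is legal, turning truthful gains $\varepsilon^2|\theta'_\kappa-\tau|\ge\varepsilon^4/2$. If it is illegal, turning truthful gains at least $5\varepsilon^2$ in penalty payments. It loses at most $(1+|\tau|)\varepsilon^2\le3\varepsilon^2$ in the trial, and at most $\varepsilon^2$ in utility during the penalty wagers. The net gain is again at least $\varepsilon^4/2$.

The probe is otherwise sent only in the chain step that reads it, where it is unpaid. Those wagers have probability $\lesssim L\varepsilon^4/S\lesssim\varepsilon^4/K$, so they reduce the gain by at most $\varepsilon^4/4$. Each untruthful probe thus contributes at least $\varepsilon^4/4$, which gives (1).

**The chain, with legal responses.** Let $e_\ell$ be the fraction of the questions $(\ell,h)$ that are answered wrongly. Since probes are truthful, the terms with $b\ne v^\star_\alpha$ vanish. Step $\ell$ therefore pairs each $h\in H_\ell$ with one $h'\in H_{\ell-1}$, either $h$ or $h|v^\star_\alpha$. The two have the same true answer $a$, and $h'$ is uniform when $h$ is uniform.

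Write $y=y_{\ell,h}$ and $y'=y_{\ell-1,h'}$. Per unit of weight, the two agents' gains from this pair of terms sum to
$$(a-y)y'-y(a-y')=2\big(\mathbf 1\{y\ne a\}-\mathbf 1\{y'\ne a\}\big).$$
The total gain from the chain's terms is therefore
$$2\varepsilon^4\Big[(L+1)e_0+\sum_{\ell=1}^L(L+1-\ell)(e_\ell-e_{\ell-1})\Big]=2\varepsilon^4\sum_{\ell=0}^Le_\ell=2\sum_{\alpha\text{ untruthful}}w_\alpha.\tag{4}$$

**Relays, with legal responses.** We have $h(v^\star)\cdot(hF)(v^\star)=F(v^\star)$. So in each stage, the terms of a question $\alpha$ credit its agent with $w_\alpha y_\alpha F(v^\star)$. The total gain from terms again equals the right side of (4).

**General responses.** In the chain or a relay stage, compare $f$ with the profile in which every illegal response of the layer is made truthful. A term of weight $w$ contributes a gain in $[-2w,2w]$. The total gains from terms in the two profiles therefore differ by at most $4\sum_{\alpha\text{ illegal}}\Lambda_\alpha$. The penalties add at least $6\Lambda_\alpha$ for each illegal $\alpha$. Since $\Lambda_\alpha\ge w_\alpha$, the total gain in payments is at least $2\sum_{\alpha\text{ untruthful}}w_\alpha$.

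The total loss in utility is at most $\sum_{\alpha\text{ untruthful}}\Pr(\alpha)$. By (3),
$$R_\lambda(f)\ge\sum_{\alpha\text{ untruthful}}\Pr(\alpha)\ge\mathrm{err}_\lambda(f).\qquad∎$$

## C Proof of the Fixed-Rule Theorem

### C.1 Proof of Lemma 5.2

Agent $i$'s pairs $\sigma=(I,a)$ of an information set and an action form a forest under precedence. Say that $r_i$ *plays* $\sigma$ if it chooses $\sigma$ and all its ancestors. Let $\mu(\sigma)$ be the probability of this event.

A deviation plan consists of an antichain of *triggers*, the recommendations that it first disobeys, and a continuation for each trigger. For fixed $r$, the triggers that $r_i$ plays lie at information sets with disjoint sets of leaves below them. The plan's gain is therefore the sum of the gains of its single-trigger plans.

Let $\gamma(\sigma)\le\mu(\sigma)$ be the best gain with the single trigger $\sigma$. Then $G_i$ is the maximum total $\gamma$-weight of an antichain. Define, from the bottom up,
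$$J(\sigma)=\max\Big\{\gamma(\sigma),\sum_{\sigma'\text{ child of }\sigma}J(\sigma')\Big\},\qquad\beta(\sigma)=J(\sigma)-\sum_{\sigma'\text{ child of }\sigma}J(\sigma').$$
Here $J(\sigma)\ge0$ is the maximum weight of an antichain in the subtree of $\sigma$. Hence
$$0\le\beta(\sigma)\le\mu(\sigma),\qquad\sum_{\sigma'\succeq\sigma}\beta(\sigma')=J(\sigma),\qquad\sum_\sigma\beta(\sigma)=G_i.$$

For each $\sigma$ with $\mu(\sigma)>0$ that $r_i$ plays, add the price $\beta(\sigma)/\mu(\sigma)$ to one leaf through $\sigma$ that $r_i$ allows. Each leaf receives at most $N$, and obedience earns $G_i$ in expectation. A trigger $\sigma$ forfeits the prices of all $\sigma'\succeq\sigma$, whose expectation is $J(\sigma)\ge\gamma(\sigma)$. Distinct triggers have disjoint subtrees, so these losses add. ∎

### C.2 Proof of Lemma 5.3

A *fork* of agent $i$ is a node at which $r_i$ and $x_i$ choose differently, although both choose all of $i$'s actions leading to it. A *hybrid* is a profile in which each agent $i$ uses $r_i$ or $x_i$. Fix the outcomes at all chance nodes.

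We claim that no hybrid's path contains forks of two agents. Suppose it contains a fork of $j$ and later a fork of $i\ne j$. The path to $i$'s fork is allowed by both $r_i$ and $x_i$, and by exactly one of $r_j$ and $x_j$.

- If $x_j$ allows it, continue to a leaf using $r_i$ and $x_j$. This leaf contributes $1$ to the $(i,j)$ term of $X$.
- If $r_j$ allows it, continue using $x_i$ and $r_j$. This leaf contributes $1$ to the $(j,i)$ term.

Both cases contradict $X=0$.

Switching the strategy of an agent who has no fork on a path leaves that path unchanged. So if the path of $r$ has no fork, all hybrids reach the same leaf. If it has a fork of agent $k$, then so does the path of $(x_k,r_{-k})$, and neither path has a fork of anyone else. The leaf of a hybrid then depends only on $k$'s choice. In both cases the claimed identity holds for the fixed chance outcomes. Average over those outcomes. ∎

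### C.3 Proof of Lemma 5.4

Write $\hat u=u^{v^\star}$, $\mu=\mu^{v^\star}$ and $r=r^{v^\star}$. Let $P_i$ use the prices $p_i^{v^\star}$.

The true $u$ satisfies (2) for $v^\star$, so $\hat u$ does too. Each $\theta'_\kappa$ lies between consecutive thresholds $\tau$ and $\tau+\varepsilon$. Both $\theta_\kappa(u)$ and $\theta_\kappa(\hat u)$ then lie in $[\tau-\varepsilon,\tau+2\varepsilon]$, so Lemma 3.2 applies.

Suppose all earlier layers are truthful. Let $x_i$ be the pure strategy that $i$'s policy induces on the table. Let $D_i$ be the probability that $x_i$ is not equivalent to $r_i$.

A truthful auditor allows $z$ exactly when $F(v^\star)=+1$. The audit $(z,i)$ therefore contributes $\mathbb E\big[b_{z,i}(v^\star,r)\,x_i[z]\big]$ to $i$'s expected payment. The audit $(z,i,j)$ contributes $\mathbb E\big[b_{z,i,j}(v^\star,r)\,x_i[z]\,x_j[z]\big]$.

The gains from turning truthful in audits have four parts.

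- From the prices, agent $i$ gains $Y_i=\mathbb E[P_i(r_i,r_i)-P_i(r_i,x_i)]\ge0$.
- From the margin $\rho$, it gains at least $\rho D_i$, since an inequivalent $x_i$ disallows some leaf that $r_i$ allows.
- From the pair audits, the agents together gain $2n\,\mathbb EX(r,x)$.
- Audits have total probability $\lesssim1/S$, so agent $i$ loses at most $\varepsilon D_i$ in utility during them.

Adding the remaining episode gives
$$R_\lambda(f)\ge2n\,\mathbb EX(r,x)+\sum_i\Big((1-p_0)\,\mathbb E[u_i(r_i,x_{-i})-u_i(x)]+Y_i+(\rho-\varepsilon)D_i\Big).$$

By Lemma 5.3, $u_i(r_i,x_{-i})-u_i(x)\ge u_i(r)-u_i(x_i,r_{-i})-2X(r,x)$, because $X$ is a nonnegative integer and utilities lie in $[0,1]$. Hence
$$R_\lambda(f)\ge\sum_i\Big(-(1-p_0)\,\mathbb E[u_i(x_i,r_{-i})-u_i(r)]+Y_i+(\rho-\varepsilon)D_i\Big).$$

The other entries of the table are independent of $r$. Conditional on them, $i$'s policy is a deviation plan for $\mu$. Lemmas 5.2 and 3.2 therefore give
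$$\mathbb E[u_i(x_i,r_{-i})-u_i(r)]\le Y_i+3N^2\varepsilon D_i.$$
The right side is nonnegative, so
$$R_\lambda(f)\ge(\rho-\varepsilon-3N^2\varepsilon)\sum_iD_i\ge\varepsilon\,\mathrm{err}_\lambda(f).$$

Now let every layer be truthful. The pair audits pay no stake. The other audits pay agent $i$ at most $G_i(\mu;\hat u)+\rho N$ in expected stakes. All remaining payments total $\lesssim\varepsilon$, and $r$ is played with probability at least $1-p_0$. Thus $W\ge V^\star(\hat u)-N^{O(1)}\varepsilon$. Finally, Lemma 3.2 gives $V^\star(\hat u)\ge V^\star(u)-3nN^2\varepsilon$. ∎

### C.4 Proof of Theorem 5.1

An episode pays at most $\max\{S,4N\}+2n\le2S$. Let $\pi$ be the law of $f^t$ at a uniformly random round, and put $\delta=\mathrm{Reg}(T)/T$.

Fix a good shift and a layer $\lambda$. For any $f$, making all earlier layers truthful changes the leaf with probability at most $\sum_{\lambda'<\lambda}\mathrm{err}_{\lambda'}(f)$. This holds both before and after a switch in layer $\lambda$. An agent's payoff lies in $[0,1+2S]$. Every layer is enforced, by Lemma 3.3, Theorem 4.1 and Lemma 5.4. Therefore
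$$R_\lambda(f)\ge\tfrac14\varepsilon^4\,\mathrm{err}_\lambda(f)-2n(1+2S)\sum_{\lambda'<\lambda}\mathrm{err}_{\lambda'}(f).$$

The shift has probability $\varepsilon$ and is part of the role, so $\mathbb E_\pi R_\lambda\le n\delta/\varepsilon$. Induction over the seven layers gives
$$\sum_\lambda\mathbb E_\pi\mathrm{err}_\lambda\le(N/\varepsilon)^{O(1)}\delta.$$
Making all layers truthful changes $W$ by at most $(1+2S)\sum_\lambda\mathrm{err}_\lambda$, and Lemma 5.4 bounds the truthful value.

For a bad shift, the expected payments are still $\lesssim1$ under every profile, since each audit costs at most $2N^2$ in stakes. Bad shifts have probability at most $m\varepsilon$. Averaging over shifts,
$$\bar V_T\ge V^\star(u)-N^{O(1)}\varepsilon-(N/\varepsilon)^{O(1)}\delta.$$

After the reductions of Appendix A.1, the same bound holds with cap $2NK/\varepsilon$. If $B\ge2NK^2$, take $1/\varepsilon=\lfloor B/(2NK)\rfloor$. If $B<2NK^2$, the rule that pays nothing has $\bar V_T\ge0\ge V^\star(u)-2NK^2/B$. This proves the inequality for a suitable $C$.

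The only comparators used were the truthful policies. They depend on $u$ only through $v^\star$, so each context needs at most $2^d$ of them, where $d\le4N^2/\varepsilon$. ∎

## D Proofs for the Limits of Fixed Rules

In D.1 and D.2 we specify $u_0$ and fix a rule. We let $\gamma$ be its worst shortfall from $V^\star(u)$, over all $u$ and all $0$-equilibria.

### D.1 Proof of Theorem 6.1

Choose an information set $I$ of an agent $i$, and a pure profile $x$ that reaches it with probability $c\ge1/N$. Let $u_0(z)=\prod_jx_j[z]$. We compare two utility profiles.

- Under $u\equiv0$, we have $V^\star(u)=1$.
- Under $u'$, agent $i$ receives $1/2$ at every leaf that passes through $I$ with an action other than $x_i(I)$. All other utilities are zero. Then $V^\star(u')\ge1-c/2$.

Take a Nash equilibrium for each. Let $e,e'$ be the probabilities of reaching a leaf that $x$ does not allow. Let $Q,Q'$ be the expected total payments. Then
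$$e+Q\le\gamma,\qquad e'+Q'\le c/2+\gamma.$$

Under $u'$, agent $i$ could always avoid $x_i(I)$ at $I$. So $Q'$ is at least half the probability that this action is taken, which gives $Q'\ge(c-e')/2$. It follows that $e'\le2\gamma$ and $Q'\ge c/2-\gamma$.

Run both equilibria with the same lottery and chance outcomes. Given those outcomes, $x$ allows exactly one reachable leaf. The two runs therefore make the same payments except with probability $e+e'\le3\gamma$. Hence
$$\gamma\ge Q\ge c/2-\gamma-3\gamma B,$$
so $\gamma\ge c/(6B+4)$. ∎

### D.2 Proof of Theorem 6.2

**One agent.** Let $u_0$ be the indicator of an action $a^{\rm g}$. Under $u\equiv0$, the agent takes the largest expected payment available at its signal. The mean of this maximum is therefore at most $\gamma$.

Now give the agent utility $0$ for $a^{\rm g}$ and $1/2$ for every other action, so that $V^\star\ge1/2$. It plays $a^{\rm g}$ only at signals where that action pays at least $1/2$. These have probability at most $2\gamma$, so the principal earns at most $\gamma$. Thus $\gamma\ge1/4$.

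**Two agents.** Choose profiles $a^{\rm g},a^{\rm b}$ that differ in both coordinates. Let $u_0(a)=\frac12\mathbf 1\{a=a^{\rm g}\}$.

*Step 1: ordinary signals carry almost no payment.* For $a\in A$, let $u^a$ give each agent $i$ utility $1$ for playing $a_i$ and $0$ otherwise. Then $V^\star(u^a)\ge u_0(a)$.

In a Nash equilibrium, let $Q$ be the expected total payment and $e$ the expected number of agents who depart from $a$. Each agent can secure $1$, so $Q\ge e$. Also
$$u_0(a)-\gamma\le W\le u_0(a)+e/2-Q\le u_0(a)-Q/2.$$
Hence $Q+e\le4\gamma$. Some pure policy profile $f^a$ in the support satisfies the same bound.

Call a signal $s$ of agent $i$ *ordinary* if $f_i^a(s)=a_i$ for every $a\in A$, and *rare* otherwise. Let $O_i$ be the set of ordinary signals. Writing $j$ for the other agent, define for $s\in O_i$
$$k_i(s)=\mathbb E\Big[\mathbf 1\{s_i=s,\ s_j\in O_j\}\sum_{a\in A}q_i(\omega,a)\Big].$$
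Summing the bounds for all $f^a$ gives
$$\Pr(O_1\times O_2)-\sum_i\sum_{s\in O_i}k_i(s)\ge1-4|A|\gamma.\tag{5}$$

*Step 2: a bad equilibrium among the ordinary signals.* Now let $u_i(a)=\mathbf 1\{a=a^{\rm b}\}$ for both agents. No agent gains by leaving $a^{\rm g}$ alone, so $V^\star(u)=1/2$.

Fix any mixed actions $y$ at the rare signals. For $s\in O_i$, let
$$\varphi_i(s)=\max_{a_i}\mathbb E\big[\mathbf 1\{s_i=s,\ s_j\notin O_j\}\,q_i(\omega,a_i,y_j(s_j))\big].$$
Choose sets $M_i\subseteq O_i$ that maximize
$$\Phi(M)=\Pr(M_1\times M_2)-\sum_i\sum_{s\in M_i}\big(\varphi_i(s)+k_i(s)\big).$$
Removing a signal cannot increase $\Phi$. So for $s\in M_i$,
$$\Pr(s_i=s,\ s_j\in M_j)\ge\varphi_i(s)+k_i(s).$$

Let every signal in $M_i$ play $a_i^{\rm b}$. The left side above is a lower bound on the probability-weighted payoff of this action at $s$. The right side is an upper bound for every other action. So these signals are best responding, whatever the remaining ordinary signals do.

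Treat the remaining ordinary signals as separate players, and let them play a Nash equilibrium of the finite game among them. Now every ordinary signal is best responding.

Let $Q$ be the expected total payment and $P$ the probability of $a^{\rm b}$. From $\Phi(M)\ge\Phi(O)$ and (5),
$$\Pr(M_1\times M_2)+\sum_i\sum_{s\in O_i\setminus M_i}\varphi_i(s)\ge1-4|A|\gamma.$$
Each signal in this sum earns at least $\varphi_i(s)$. Together they earn at most $Q+2\big(P-\Pr(M_1\times M_2)\big)$. Therefore $Q+2P\ge1-4|A|\gamma$, and
$$W\le\frac{1-P}2-Q\le\frac12-\frac{1-4|A|\gamma}4.\tag{6}$$

*Step 3: the rare signals also have no regret.* Run Hedge at each rare signal, using expected payoffs. In each round, let the ordinary signals respond to the current mixed actions $y^t$ as in Step 2.

Hedge's regret bound for mixed actions holds for every bounded payoff sequence, including one chosen in response to them. So every signal has regret $O(\sqrt T)$, and (6) holds in every round. A limit point of the average distributions over policy profiles has no regret at any signal. It is thus a $0$-equilibrium, however the rule assigns roles.

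By (6), $\gamma\ge(1-4|A|\gamma)/4$, which gives $\gamma\ge1/(4|A|+4)$. The last claim of the theorem follows from this bound and Theorem 5.1. ∎

### D.3 Proof of Proposition 6.3

Let $v$ index a finite $\varepsilon$-net $\{u^v\}$ of utility profiles in the supremum norm. Let $\mu^v$ attain $V^\star(u^v)$, and form tables as in Section 5. Let $\beta_i^v(a)\in[0,1]$ be agent $i$'s largest conditional gain under $u^v$ and $\mu^v$ when recommended $a$. Its mean is $G_i(\mu^v;u^v)$. Each agent uses two fixed actions to mean $+1$ and $-1$.

For each agent $i$, run two episodes, each with probability $\varepsilon$. Both draw a table, a uniform action $a\in A_i$, and a function $F$ with
$$\Pr\big(F(v)=+1\mid\text{table},a\big)=\tfrac12\,\mathbf 1\{r_i^v=a\}\,\big(\beta_i^v(a)+3\varepsilon\big).$$

- In the *audit*, $i$ sees its recommendations and the other agent sees only $F$. Agent $i$ is paid $2|A_i|/\varepsilon$ if it plays $a$ and the other answers $+1$.
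- In the *match*, both agents see only $F$. Each is paid $3$ if they give the same answer.

With the remaining probability, both see their recommendations and nothing is paid.

Given $u$, choose $v^\star$ with $u^{v^\star}$ within $\varepsilon$ of it. Let both agents follow $r^{v^\star}$ and answer $F(v^\star)$.

Changing an answer loses at least $2$ in a match and gains at most $1$ in an audit. Given $F$, a match is at least as likely as an audit. Disobeying a recommendation $a$ forfeits $\beta_i^{v^\star}(a)+3\varepsilon$ in expectation. It gains at most $\beta_i^{v^\star}(a)+2\varepsilon$ in the unpaid episode and at most $\varepsilon$ in audits. So this profile is a Nash equilibrium.

Relative to $V^\star(u^{v^\star})$, the principal loses at most $4\varepsilon$ in payoff, $6\varepsilon$ in margins and $12\varepsilon$ in match payments. Since $V^\star(u^{v^\star})\ge V^\star(u)-4\varepsilon$, its value is at least $V^\star(u)-26\varepsilon$. ∎
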